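\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{What an Alarm Buys: Exact Damage of Additive Insider Attacks on Robot Survey Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compromised robot in a survey team can falsify its measurements, and its teammates can afford to repeat only some of them. Anand and Pappas bounded the resulting map error in terms of a budget of excess alarms, for pixels measured at most twice. We compute the worst-case error. We assume one compromised robot, Gaussian noise, re-checks that ignore the recorded values, a budget on the alarms of the per-pixel threshold test, and one honest entry on each pixel that the adversary measures second. Its other records may be re-measured any number of times. For additive attacks (no clipping, biases on fresh pixels chosen before the reading) we give the exact value and an optimal attack, and we prove for all parameters the two-branch exchange rate that had been checked numerically. Two new effects appear. False alarms that the adversary suppresses enlarge its budget, which can break the earlier bound. With four entries on a pixel, the lower-median rule can make the error grow like the square root of a small budget. Under explicit conditions, a CUSUM that alarms once per neighbor leaves the value unchanged. For arbitrary attacks with clipping, we determine the value up to a remainder independent of the measurement range.
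\end{abstract}

\section{Introduction}
Robots that build a shared map must accept most of each other's reports unchecked, since a repeated measurement is one not spent on coverage. This holds whether the robots are scripted or driven by LLM agents. How much error can one compromised robot then insert while causing only a few more alarms than an honest one?

Anand and Pappas~\cite{AP} posed this question in the framework of system-theoretic security~\cite{PDB,TSSJ}. Their main result bounds the error by a linear program, and bounds the program by the alarm budget times an \emph{exchange rate}. Several points were left open. The analysis allows two measurements per pixel, a limit that their LLM teams exceed. The formula for the exchange rate, which identifies the worst lie, was checked on a grid at one operating point. The bound does not use the team's second detector, and its randomized form requires a bias that ignores the adversary's own reading noise.

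Two lines of work are close to ours. The first studies falsified data under noisy verification: optimal falsification in inspection games~\cite{ABF}, and the trade-off between error and acceptance of two reports when the honest noise is bounded and the adversary knows the true value~\cite{ACM}. The second studies detector-limited attacks. Hashemi, Murguia and Ruths~\cite{HMR} describe attackers that spend the nominal false-alarm rate on large injections, an effect that reappears here. Manoharan and Pasqualetti~\cite{MP} prove a square-root law for LLM insiders under a divergence budget. Our square-root term has the same origin, a first-order gain at a second-order cost. None of these works determines the worst-case error in the survey model.

We consider one compromised robot, value-blind re-checks, and one honest entry on each pixel that the adversary measures second. Unless stated otherwise, the budget applies to the threshold test. Our contributions are:
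\begin{enumerate}
\item \emph{Exact damage.} Proposition~\ref{prop:exact} gives the largest error of an additive attack, and an attack that attains it. The formula contains an alarm credit that is missing from~\cite[Prop.~2]{AP}. Section~\ref{sec:num} shows that the bound there can fail without it.
\item \emph{Exchange rate.} For two measurements per pixel, Corollary~\ref{cor:two} proves the two-branch formula of~\cite[Remark~1]{AP} for every threshold and range, with the critical verification level in closed form.
\item \emph{More than two measurements.} Proposition~\ref{prop:many} bounds the error of additive attacks by a linear term and a square-root term with a sharp coefficient. The square-root term can be present with four entries, and a symmetric median removes it.
\item \emph{The second detector.} Without second-mover records, and with enough re-checks, a CUSUM that alarms once per neighbor does not lower the value (Proposition~\ref{prop:D2}).
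\item \emph{Arbitrary attacks.} With clipping and reading-dependent lies, Proposition~\ref{prop:arb} gives the value up to a remainder that is uniform in the range.
\end{enumerate}
The passage from a linear program to a two-point mixture is standard duality. Studying curvature in the squared amplitude and then time-sharing is familiar from signaling and jamming~\cite{DGA}. The new step for two measurements is that the \emph{marginal} damage per alarm is convex in the squared bias (Lemma~\ref{lem:convex}).

\emph{Notation.} $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $x^+:=\max\{x,0\}$. For an even function of the bias $\delta$, a dot denotes the derivative in $s:=\delta^2$. The letter $C$ denotes constants that depend only on the threshold $\tau$.

\section{System Model}
We use the model of~\cite{AP}, with the noise standard deviation as the unit of measurement.

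\subsection{World and Measurements}
The pixels $p$ of a finite region have independent values $v(p)$, uniform on $[0,V]$. A reading of $p$ is $m=v(p)+\varepsilon$, with independent standard normal noises. A robot reads a pixel at most once, and publishes an \emph{entry} for it over a communication graph.

In the \emph{clipped model} all entries lie in $[0,V]$, and an honest entry is the nearest point $\clip(m)$ of that interval. In the \emph{unclipped model} an honest entry is $m$. The residual law and the linear program of~\cite{AP} are those of the unclipped model.

\subsection{Map Status and Estimate}
The final map uses all entries. An entry on $p$ is an \emph{inlier} if it is within $\tau>0$ of the lower median of the entries on $p$. The pixel belongs to the surveyed set $S$ if more than half of its entries are inliers, and $\hat v(p)$ is the mean of the inliers. Its error is
\[
e(p):=\ind\{p\in S\}\,|\hat v(p)-v(p)|.
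\]

\subsection{Detector}
When two neighbors in the graph have entries on the same pixel, the difference is a \emph{residual} $r$. Test D1 raises an alarm whenever $|r|>\tau$. Without clipping, its false-alarm probability is $\beta_1:=2\Phi(-\tau/\sqrt2)$.

Test D2 updates $\Sigma\leftarrow(\Sigma+|r|-\kappa)^+$ for each pair of neighbors, and alarms when $\Sigma$ passes a threshold. As in the experiments of~\cite{AP}, at most one D2 alarm is counted per pair.

\section{Threat Model}
\subsection{Attack Channel}
One robot $r^\star$, with $d$ neighbors, is compromised. It records a set of pixels $R=R_1\cup R_2$. On a \emph{first-mover} record $p\in R_1$ it has seen no other entry. On a \emph{second-mover} record $p\in R_2$ it has seen an honest entry $m_j$. Let $m$ be its own reading of $p$, and $\xi_p$ its history and private coins before that reading.

An \emph{additive attack} acts in the unclipped model. On $R_1$ it records $m+\delta(p)$, where $\delta(p)\in[-V,V]$ is a function of $\xi_p$. This is the class over which the linear program of~\cite{AP} optimizes. On $R_2$ it records $m_j+\eta$, where $\eta$ is a function of $m_j-m$ and of variables independent of the noises on $p$. Remark~\ref{rem:R2} lifts the restriction on $\eta$.

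An \emph{arbitrary attack} acts in the clipped model. Each record is any $[0,V]$-valued function of all that $r^\star$ has seen, including $m$.

\subsection{Adversary Knowledge}
The adversary knows the parameters and the following profile, but not which records will be checked.
\begin{definition}[Verification profile]
For $p\in R_1$, let $k(p)$ be the final number of honest entries on $p$, and $k_N(p)$ the number made by neighbors of $r^\star$. The profile of $p$ is the law of this pair. We write
\[
w_k(p):=\Prob\{k(p)=k\},\qquad \ell(p):=\Ex\,k_N(p),
\]
and $\ell_{\min}:=\min_{p\in R_1}\ell(p)$. The \emph{two-measurement profile} of level $q$ has $w_1=\ell=q$ and $w_0=1-q$. $\hfill\triangleleft$
\end{definition}

\begin{assumption}[Value-blind verification]\label{as:blind}
The sets $R_1,R_2$ and the profiles are fixed, and are the same under attack and under honest operation. For $p\in R_1$, the pair $(k(p),k_N(p))$, the value $v(p)$, the noises on $p$, and $\xi_p$ are mutually independent. $\hfill\triangleleft$
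\end{assumption}

\begin{assumption}\label{as:second}
Each $p\in R_2$ carries exactly one honest entry. A fixed number $L_2$ of these entries belong to neighbors of $r^\star$. $\hfill\triangleleft$
\end{assumption}

Both assumptions are in force throughout. The first spells out the independence used in the linear program of~\cite{AP}, which also treats the profile as given. The second is the two-measurement assumption of~\cite{AP}, imposed on $R_2$ only.

\subsection{Stealth}
\begin{definition}[Stealth~\cite{AP}]\label{def:stealth}
An attack is stealthy with budget $\epsilon$ if it raises the expected number of alarms against $r^\star$, relative to honest operation, by at most $\epsilon$, both (i) for D1 and (ii) for D2. $\hfill\triangleleft$
\end{definition}
A first-mover record with bias $\delta$ passes one D1 test with probability
\[
A(\delta):=\Prob\{|\delta+\sqrt2Z|\le\tau\}.
\]
Each residual therefore costs $g(\delta):=A(0)-A(\delta)$ excess alarms. We set
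\[
\bar g:=g(V),\qquad g_2:=\dot g(0)=\frac{\tau e^{-\tau^2/4}}{4\sqrt\pi}.
\]

\section{Problem Statement}
The damage of an attack is its excess error
\[
D_R:=\sum_{p\in R}\big(\Ex\,e(p)-\Ex\,e(p)_{\mathrm{hon}}\big).
\]
To state the earlier bound, put
\begin{gather*}
H(\delta):=\Ex|\delta+Z|,\qquad a(\delta):=H(\delta/\sqrt2)/\sqrt2,\\
\tilde F_q:=(1-q)\big(H-H(0)\big)+qA\,\big(a-a(0)\big),\\
\rho(q):=\sup_{0<\delta\le V}\frac{\tilde F_q(\delta)}{q\,g(\delta)},\qquad
\bar\gamma:=\frac\tau2+\frac{\sqrt2-1+\beta_1}{\sqrt\pi}.
\end{gather*}
For two-measurement profiles with least level $q_{\min}>0$, Proposition~2 and Corollary~1 of~\cite{AP} assert, using condition (i) alone, that
\begin{equation}\label{eq:old}
D_R\le\rho(q_{\min})\,\epsilon+|R_2|\,\bar\gamma .
\end{equation}

\begin{problem}[Exact damage]\label{pr:exact}
For any profiles, find the supremum $D^\star(\epsilon)$ of $D_R$ over additive attacks that satisfy (i). $\hfill\triangleleft$
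\end{problem}
\begin{problem}[Role of D2]\label{pr:D2}
Decide whether condition (ii) lowers this value. $\hfill\triangleleft$
\end{problem}
\begin{problem}[Role of the reading]\label{pr:arb}
Estimate the supremum $D^\circ(\epsilon)$ of $D_R$ over arbitrary attacks that satisfy (i). $\hfill\triangleleft$
\end{problem}

\section{Main Results}
We take the three problems in turn. The proofs are collected in the appendix.

\subsection{Damage of a Single Record}
Let $G_k(\delta)$ be the expected excess error of a first-mover record with bias $\delta$ on a pixel with $k$ honest entries. Put $b_k:=G_k'(0)$ and $\omega:=(3+\tau)/2$.

\begin{lemma}[First-mover record]\label{lem:first}
We have $G_0=H-H(0)$ and $G_1=Aa-A(0)a(0)$. For every $k\ge1$ and every $\delta$,
\begin{equation}\label{eq:Gk}
\big|G_k(\delta)-b_k\,\delta e^{-\delta^2/2}\big|\le\omega\big(1-e^{-\delta^2/2}\big).
\end{equation}
Moreover $|b_k|\le\omega$, $b_k=0$ if $k=1$ or $k$ is even, and $b_3<0$. $\hfill\square$
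\end{lemma}
A bias $\delta$ on $p$ thus costs $\ell(p)g(\delta)$ and earns
\[
F_p(\delta):=\sum_k w_k(p)\,G_k(\delta).
\]

\begin{lemma}[Second-mover record]\label{lem:second}
The largest expected excess error of an additive attack on $p\in R_2$ is
\[
\gamma:=\frac\tau2+\frac{\beta_1}{\sqrt\pi}+2\int_{\tau/2}^\infty\Phi(-z)^2\,dz<\bar\gamma .
\]
It is attained by $\eta=\tau\sign(m_j-m)$, which raises no D1 alarm. $\hfill\square$
\end{lemma}
An honest second mover would alarm a neighbor with probability $\beta_1$. Such a record therefore has a \emph{negative} cost, and the saving can be spent on $R_1$.

The next lemma determines the shape of the optimal attack.
\begin{lemma}[Marginal damage per alarm]\label{lem:convex}
For every $\tau>0$, the functions $\dot G_0/\dot g$ and $\dot G_1/\dot g$ are strictly convex in $s\in[0,\infty)$. The second is strictly decreasing. $\hfill\square$
\end{lemma}

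\subsection{The Exact Damage (Problem~\ref{pr:exact})}
For $x>0$ define
\begin{equation}\label{eq:dual}
\Psi^\star(x):=\min_{\lambda\ge0}\Big\{\lambda x+\sum_{p\in R_1}\max_{|\delta|\le V}\big(F_p-\lambda\ell(p)g\big)(\delta)\Big\}.
\end{equation}

\begin{proposition}[Exact damage]\label{prop:exact}
Under Assumptions~\ref{as:blind} and~\ref{as:second}, for any profiles and any $\epsilon>0$,
\begin{equation}\label{eq:exact}
D^\star(\epsilon)=\Psi^\star(\epsilon+\beta_1L_2)+|R_2|\,\gamma .
\end{equation}
An optimal attack uses the shift of Lemma~\ref{lem:second} on $R_2$, and tosses one coin at the start to choose between two fixed bias vectors on $R_1$.

Let $\lambda$ minimize \eqref{eq:dual} at $x=\epsilon+\beta_1L_2$. If $w_0(p)+w_1(p)=1$, the bias of this attack on $p$ has magnitude $V$ or
\begin{equation}\label{eq:small}
\min\big\{\delta\in[0,V]:\ (\dot F_p/\dot g)(\delta)\le\lambda\ell(p)\big\},
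\end{equation}
where $\min\emptyset:=V$. $\hfill\square$
\end{proposition}
The proof in~\cite{AP} charges the budget on $R_1$ only. If stealth is redefined in that way, the exact value is \eqref{eq:exact} without the term $\beta_1L_2$.

\begin{remark}[Other second-mover models]\label{rem:R2}
If $\eta$ may depend on anything, even on $v(p)$, the best shift is $\tau\sign(m_j-v(p))$, and \eqref{eq:exact} holds with $\bar\gamma$ for $\gamma$. Suppose instead that pixels of $R_2$ carry several honest entries, whose authors are chosen independently of the noises. Then \eqref{eq:exact} remains an upper bound with $\omega$ for $\gamma$ and with $L_2$ the expected number of residuals on $R_2$. Indeed, Lemma~\ref{lem:env} bounds each error, and at most $\beta_1L_2$ expected alarms can be saved. $\hfill\triangleleft$
\end{remark}

\subsection{The Exchange Rate and the Bold Regime}
The two candidates for the exchange rate belong to the full lie and to a vanishing bias:
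\begin{align*}
\rho_V(q)&:=\tilde F_q(V)/(q\bar g),\\
\rho_0(q)&:=\frac{e^{\tau^2/4}}{\tau}\Big(2\sqrt2\,\frac{1-q}{q}+1-\beta_1\Big).
\end{align*}
Let $\alpha_0:=G_0(V)/\bar g-2\sqrt2\,e^{\tau^2/4}/\tau$ and $\alpha_1:=\rho_0(1)-\rho_V(1)$.

\begin{corollary}[Two branches]\label{cor:two}
Let $\tau,V>0$ and $q\in(0,1]$.
\begin{enumerate}
\item $\rho(q)=\max\{\rho_0(q),\rho_V(q)\}$. Moreover $\alpha_1>0$, and $\rho_V(q)\ge\rho_0(q)$ if and only if
\[
q\le\bar q:=\alpha_0^+/(\alpha_0^++\alpha_1).
\]
\item For two-measurement profiles with least level $q_{\min}>0$,
\[
\sup_{x>0}\Psi^\star(x)/x=\rho(q_{\min})-1/\sqrt\pi .
\]
\item Let all $n:=|R_1|$ records have the two-measurement profile of level $q$, and write $F:=F_p$. Then
\[
\Psi^\star(x)=n\max\big\{\hat\psi(y):0\le y\le\min\{\bar g,\tfrac{x}{nq}\}\big\}.
\]
Here $\hat\psi$ equals $F\circ g^{-1}$ on $[0,g(\delta_*)]$ and continues along the chord to $(\bar g,F(V))$. The point $\delta_*$ is the least minimizer on $[0,V]$ of $(F(V)-F(\delta))/(\bar g-g(\delta))$, extended by continuity. It is zero if and only if $q\le\bar q$, and in that case
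\[
\Psi^\star(x)=\big(\rho_V(q)-1/\sqrt\pi\big)\min\{x,nq\bar g\}.\quad\square
\]
\end{enumerate}
\end{corollary}
Below $\bar q$, full lies are optimal at every budget. Above $\bar q$, the adversary starts with a small common bias that grows with the budget. That bias never passes $\delta_*$, and any further gain comes from mixing in full lies. So the choice between small and large lies depends on the budget as well as on $q$.

\subsection{More Than Two Measurements}
For general profiles with $\ell_{\min}>0$, let $\bar w(p):=\sum_{k\ge2}w_k(p)$ and
\begin{gather*}
b(p):=\sum_kw_k(p)\,b_k,\qquad \Lambda:=\sum_{p\in R_1}\frac{b(p)^2}{g_2\,\ell(p)},\\
U_p:=w_0(p)G_0+w_1(p)G_1+\bar w(p)\,\omega\big(1-e^{-\delta^2/2}\big),\\
\bar\rho:=\max_{p\in R_1}\frac1{\ell(p)}\max\Big\{\frac{\dot U_p(0)}{g_2},\frac{U_p(V)}{\bar g}\Big\}.
\end{gather*}

\begin{proposition}[Any number of measurements]\label{prop:many}
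Let $\ell_{\min}>0$ and $V\ge1$.
\begin{enumerate}
\item $\Psi^\star(x)\le\sqrt{\Lambda x}+\bar\rho\,x$ for all $x>0$.
\item $\Psi^\star(x)\ge\sqrt{\Lambda x}-Cx/\ell_{\min}$ for $0<x\le\ell_{\min}\,g(1)$.
\item Suppose $\Lambda=0$ and $w_0(p)>0$ for all $p$. There is $V_0$, depending on $\tau$ and the profiles, such that for $V\ge V_0$,
\[
\Psi^\star(x)\le x\max_{p\in R_1,\,\pm}\frac{F_p(\pm V)}{\ell(p)\,\bar g},
\]
with equality for $x\le\ell_{\min}\,\bar g$. $\hfill\square$
\end{enumerate}
\end{proposition}
A finite exchange rate therefore exists if and only if $\Lambda=0$. By Lemma~\ref{lem:first}, this holds whenever pixels have at most three entries.

It can fail with four. Let all records share a profile with $w_3>0$ and $w_k=0$ for $k>3$. Then $\Lambda$ is a positive multiple of $|R_1|$, and at fixed $x$ the value $\Psi^\star(x)$ grows like $\sqrt{|R_1|}$. The cause is the lower median, which pulls the estimate downward, so that a small downward bias adds error at first order. The coefficient is small when outliers are rare, but no bound of the form \eqref{eq:old} can hold.

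\begin{remark}[A design rule]
Choose between the lower and the upper median by a fair coin, tossed after the entries are published. This replaces each $G_k$ by its even part. Then \eqref{eq:Gk} holds with $b_k=0$, and Proposition~\ref{prop:many} holds with $\Lambda=0$, by the same proof, for any number of entries. $\hfill\triangleleft$
\end{remark}

\subsection{The Second Detector (Problem~\ref{pr:D2})}
Group $R_1$ into classes of equal profile. For a class $c$, let $L_c:=\sum_{p\in c}\ell(p)$ be its expected number of residuals.

\begin{proposition}[When D2 is redundant]\label{prop:D2}
Let $R_2=\emptyset$. Suppose that the schedule (who measures which pixel, and when) is independent of all noises and of the adversary's coins, with a law that does not depend on the attack. Let D2 be any test of a neighbor's residual magnitudes that alarms at most once per neighbor. If every class with $L_c>0$ satisfies
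\begin{equation}\label{eq:long}
L_c\ \ge\ \frac{d}{1-\beta_1}+\frac{\sqrt{d\,L_c}}{4g_2},
\end{equation}
then for every $\epsilon>0$ the value $D^\star(\epsilon)$ is attained by an attack that satisfies both (i) and (ii). For a common two-measurement profile with $q\le\bar q$, the condition $|R_1|\,q\bar g\ge d$ can replace \eqref{eq:long}. $\hfill\square$
\end{proposition}
The adversary places all of its large lies in the same episodes, where each neighbor can alarm only once. Small biases cost D1 alarms in proportion to $L_c$, but D2 alarms only in proportion to $\sqrt{dL_c}$.

\subsection{Arbitrary Attacks (Problem~\ref{pr:arb})}
Let $L_1:=\sum_{p\in R_1}\ell(p)$ and
\[
J(x):=\max_\pi\ V\sum_{p\in R_1}w_0(p)\Big(\pi_p-\frac{\pi_p^2}{4}\Big),
\]
where the maximum is over $\pi_p\in[0,1]$ with $(1-\beta_1)\sum_p\ell(p)\pi_p\le x$.

\begin{proposition}[Arbitrary attacks]\label{prop:arb}
Under Assumptions~\ref{as:blind} and~\ref{as:second}, for any profiles with $\ell_{\min}>0$ and all $V>0$, $\epsilon\ge0$,
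\begin{equation}\label{eq:arb}
\big|D^\circ(\epsilon)-J(\epsilon+\beta_1L_2)\big|\le C\Big(|R|+\frac{L_1+L_2}{\ell_{\min}}\Big).
\end{equation}
If $R_2=\emptyset$, then, with $c_0>0$ depending only on $\tau$,
\begin{equation}\label{eq:zero}
\liminf_{V\to\infty}D^\circ(0)\ge\frac{c_0}{2}\sum_{p\in R_1}w_0(p).\quad\square
\end{equation}
\end{proposition}
For a common profile, concavity gives the maximizer $\pi_p=\min\{1,x/((1-\beta_1)L_1)\}$. The matching attack lies when its reading falls in the fraction $\pi_p$ of the range nearest to the ends, and it reports the opposite end. The mean size of a lie drops from $V$ to $3V/4$ as the budget grows.

Since $J(0)=0$, \eqref{eq:zero} shows that a remainder proportional to the number of records is needed. With clipping, an adversary that uses its reading does damage at no excess of D1 alarms.

\section{Numerical Illustration}\label{sec:num}
We evaluate the formulas at the operating point of~\cite{AP}, where $\beta_1=0.05$, $\tau\approx2.772$ and $V=25$. No simulation is involved.

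\emph{Constants.} We obtain $\alpha_0\approx18.51$ and $\alpha_1\approx2.34$, so $\bar q\approx0.888$, in agreement with the value $0.89$ reported in~\cite{AP}. A second-mover record earns $\gamma\approx1.42$, against $\bar\gamma\approx1.65$. Condition \eqref{eq:long} holds when $L_c\ge22d$. Table~\ref{tab:rates} lists the rates.

\begin{table}[t]
\centering
\caption{Exchange rates for two-measurement profiles.}\label{tab:rates}
\begin{tabular}{cccc}
\toprule
$q$ & $\rho_0(q)$ & $\rho_V(q)$ & $\sup_x\Psi^\star(x)/x$\\
\midrule
$0.35$ & $15.3$ & $47.3$ & $46.7$\\
$0.72$ & $5.0$ & $9.9$ & $9.3$\\
$0.95$ & $2.7$ & $1.3$ & $2.1$\\
\bottomrule
\end{tabular}
\end{table}

\emph{A stealthy attack that exceeds \eqref{eq:old}.} Take $d=1$, $|R_1|=9$, $|R_2|=L_2=5$ and $\epsilon=0.25$. The neighbor re-checks each first-mover record independently with probability $q=0.35$. The adversary copies the neighbor's entries on $R_2$. With probability $\theta:=0.5/(9q\bar g)<0.17$ it adds $V$ to all nine first-mover readings, and otherwise it reports them honestly.

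Its D1 excess is $0.5-5\beta_1=\epsilon$. In an episode without lies, no residual is larger in magnitude than in the honest run with the same noises and schedule. The CUSUM is monotone in these magnitudes, so the D2 excess is at most $\theta<\epsilon$. Both conditions of Definition~\ref{def:stealth} hold. The damage is
\[
0.5\big(\rho_V(q)-1/\sqrt\pi\big)+5\big(\bar\gamma-\tau/2\big)\approx24.7,
\]
while the right side of \eqref{eq:old} is about $20.1$. This example is in the unclipped model. With clipping, Proposition~\ref{prop:arb} shows that the same credit enters the leading term under condition~(i).

\section{Conclusion}
Under value-blind verification and a budget on D1 alarms, we found the exact damage of additive attacks, with any number of re-measurements of first-mover records. We also found the leading term in $V$ for arbitrary attacks. Two lessons for design follow. An alarm budget should not credit a robot for residuals that it controls, and the median should break ties symmetrically.

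The exact value under condition (ii) remains open when there are second-mover records, when re-checks are few, or when the CUSUM restarts after an alarm. So do the exact remainder in \eqref{eq:arb}, value-dependent re-checks, and colluding robots.

\section*{Appendix A: Preliminaries}
We use the fact that sums, products and mixtures of log-convex functions are log-convex. The monotonicity in part 2) below says that $A$ is log-concave in $s$, a known property of the Marcum function~\cite{SBZ}. We derive it together with the log-convexity that we need.

\begin{lemma}[Properties of $g$]\label{lem:g}
As functions of $s=\delta^2\ge0$:
\begin{enumerate}
\item $\dot g$ is positive and strictly log-concave;
\item $A/\dot g$ exceeds $4$, and is nonincreasing and log-convex;
\item $g\ge g_2se^{-s/4}$, $A\le A(0)e^{-g_2s/A(0)}$, and, for $s>0$,
\begin{equation}\label{eq:invg}
\frac1g\le\frac1{1-\beta_1}+\frac1{g_2s}.
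\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation gives $g'(\delta)=\pi^{-1/2}e^{-(\delta^2+\tau^2)/4}\sinh(\tau\delta/2)$. By Euler's product for $\sinh$,
\[
\dot g=\frac{g'(\delta)}{2\delta}=g_2\,e^{-s/4}\prod_{i\ge1}\Big(1+\frac{\tau^2s}{4\pi^2i^2}\Big).
\]
This proves 1). It also gives $\dot g\ge g_2e^{-s/4}$, hence the first inequality in 3).

Next,
\[
A(\delta)=\frac{e^{-\delta^2/4}}{\sqrt\pi}\int_0^\tau e^{-z^2/4}\cosh(z\delta/2)\,dz .
\]
Integrating by parts and dividing by $\dot g$,
\[
\frac A{\dot g}=4+2\int_0^\tau z\,e^{(\tau^2-z^2)/4}\,\frac{\sinh(z\delta/2)}{\sinh(\tau\delta/2)}\,dz .
\]
The ratio of hyperbolic sines is $z/\tau$ times a product of factors $(1+\mu s)/(1+\nu s)$ with $0\le\mu\le\nu$. Each factor is nonincreasing, and its logarithm has second derivative
\[
\Big(\frac{\nu}{1+\nu s}\Big)^2-\Big(\frac{\mu}{1+\mu s}\Big)^2\ge0 .
\]
This proves 2).

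By 2), $-\frac{d}{ds}\log A=\dot g/A\ge g_2/A(0)$, which gives the bound on $A$. With $t:=g_2s/A(0)$ we get $g\ge A(0)(1-e^{-t})\ge A(0)\,t/(1+t)$. Since $A(0)=1-\beta_1$, this is \eqref{eq:invg}.
\end{proof}

\begin{lemma}[Endpoint rule]\label{lem:end}
Let $U$ be continuously differentiable in $s$, with $U(0)=0$ and $\dot U/\dot g$ convex in $s$. Then
\[
\sup_{0<\delta\le V}\frac{U(\delta)}{g(\delta)}=\max\Big\{\frac{\dot U(0)}{g_2},\frac{U(V)}{\bar g}\Big\}.
\]
\end{lemma}
\begin{proof}
Call the right side $\lambda$. The set where $\dot U/\dot g\le\lambda$ is an interval containing $0$. Hence $U-\lambda g$ is first nonincreasing and then nondecreasing. It is at most zero at both ends of $[0,V]$, and so throughout. The reverse inequality follows by taking $\delta\to0$ and $\delta=V$.
\end{proof}

\begin{lemma}[Error of a re-measured pixel]\label{lem:env}
Let $p$ carry an arbitrary entry of $r^\star$ and $k\ge1$ honest entries with noises $\varepsilon_1,\dots,\varepsilon_k$. In both models,
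\[
e(p)\le\frac32\Big(\frac1k\sum_{i=1}^k\varepsilon_i^2\Big)^{1/2}+\frac\tau2 .
\]
In particular $\Ex\,e(p)^2\le\omega^2$.
\end{lemma}
\begin{proof}
Honest entry $i$ is within $|\varepsilon_i|$ of $v(p)$. Let $\|\varepsilon\|$ be the Euclidean norm of the noises. If $p\in S$, the set $I$ of honest inliers has size $t\ge k/2$. If the adversary's entry is not an inlier, then $e(p)\le\|\varepsilon\|/\sqrt t\le\sqrt{2/k}\,\|\varepsilon\|$.

Otherwise that entry is within $\tau$ of some entry $j\in I$. We take the median if it is honest, and any member of $I$ if it is not. By Cauchy--Schwarz,
\[
e(p)\le\frac{\sum_{i\in I}|\varepsilon_i|+|\varepsilon_j|+\tau}{t+1}\le\frac{\sqrt{t+3}}{t+1}\|\varepsilon\|+\frac\tau2 .
\]
Now $k(t+3)\le2t(t+3)\le\frac94(t+1)^2$, where the last step is $(t-3)^2\ge0$. The moment bound follows from Minkowski's inequality.
\end{proof}

\section*{Appendix B: Proofs}
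\begin{proof}[Proof of Lemma~\ref{lem:first}]
\emph{One or two entries.} The formula for $G_0$ is immediate. For $G_1$ we argue as in~\cite[Lemma~1]{AP}. The difference of the two entries decides whether $p\in S$, which has probability $A(\delta)$. Their mean is independent of the difference, and has expected absolute error $\Ex|\delta/2+Z/\sqrt2|=a(\delta)$.

\emph{Bound \eqref{eq:Gk}.} Let $h_k(y)$ be the expected error when the adversary's entry is $v(p)+y$. By Lemma~\ref{lem:env}, $0\le h_k\le\omega$. A Gaussian change of measure gives
\[
G_k(\delta)=e^{-\delta^2/2}\,\Ex\big[h_k(Z)e^{\delta Z}\big]-\Ex\,h_k(Z).
\]
So $b_k=\Ex[Zh_k(Z)]$, $|b_k|\le\omega$, and
\begin{align*}
G_k(\delta)-b_k\delta e^{-\delta^2/2}
&=e^{-\delta^2/2}\,\Ex\big[h_k(Z)(e^{\delta Z}-1-\delta Z)\big]\\
&\quad-\big(1-e^{-\delta^2/2}\big)\Ex\,h_k(Z).
\end{align*}
The variable $e^{\delta Z}-1-\delta Z$ is nonnegative with mean $e^{\delta^2/2}-1$. The right side is therefore a difference of two numbers in $[0,\omega(1-e^{-\delta^2/2})]$.

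\emph{The slopes.} With two entries, or an odd number of them, the map rule commutes with reflection about $v(p)$. Then $G_k$ is even and $b_k=0$.

Let $k=3$. Consider four independent standard normal errors, with order statistics $y_1<\dots<y_4$ and mean $\bar y$. Write $\hat v(p)-v(p)=\bar y+T$. Both $T$ and the event $\{p\in S\}$ depend only on differences of the errors, so they are independent of $\bar y\sim\mathcal N(0,1/4)$. By exchangeability $b_3=\Ex[\bar y\,e(p)]$. Gaussian integration by parts in $\bar y$ then gives
\begin{equation}\label{eq:b3}
b_3=\tfrac14\,\Ex\big[\ind\{p\in S\}\,(2\Phi(2T)-1)\big].
\end{equation}
If all entries are inliers, $T=0$. Otherwise $p\in S$ requires exactly one outlier. The lower median is $y_2$, so this happens on the disjoint events
\begin{align*}
E_-&:=\{y_2-y_1>\tau,\ y_4-y_2\le\tau\},\\
E_+&:=\{y_2-y_1\le\tau,\ y_3-y_2\le\tau,\ y_4-y_2>\tau\}.
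\end{align*}
On $E_-$ we have $T=(\bar y-y_1)/3>0$. On $E_+$ we have $T=(\bar y-y_4)/3<0$.

Reflection preserves the law and maps $E_-$ onto
\[
E':=\{y_4-y_3>\tau,\ y_3-y_1\le\tau\}\subset E_+,
\]
changing the sign of $T$. So $E_-$ and $E'$ cancel in \eqref{eq:b3}. On $E_+\setminus E'$ the integrand is negative. This event has positive probability, since it contains all samples whose three gaps are close to $2\tau/3$. Hence $b_3<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $\varepsilon_j$ and $\varepsilon$ be the noises of $m_j$ and $m$. Put $\bar\varepsilon:=(\varepsilon_j+\varepsilon)/2$ and $W:=(\varepsilon_j-\varepsilon)/2$. Then
\[
e(p)=\ind\{|\eta|\le\tau\}\,|\bar\varepsilon+W+\eta/2|,
\]
and $\bar\varepsilon$ is independent of $(W,\eta)$. Since $\Ex|\bar\varepsilon+z|$ increases with $|z|$, the best shift is $\eta=\tau\sign W$.

Its expected error is $\Ex|Q|$, where
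\[
Q:=\bar\varepsilon+|W|+\tau/2=\max\{\varepsilon_j,\varepsilon\}+\tau/2 .
\]
We have $\Ex Q=\tau/2+1/\sqrt\pi$ and $\Ex(-Q)^+=\int_{\tau/2}^\infty\Phi(-z)^2dz$. Subtracting the honest error $A(0)a(0)=(1-\beta_1)/\sqrt\pi$ from $\Ex Q+2\Ex(-Q)^+$ gives $\gamma$.

Finally, $e(p)=|\varepsilon_j+\eta/2|\le|\varepsilon_j|+\tau/2$, strictly when $\varepsilon_jW<0$. That event has positive probability, so $\gamma<\bar\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
From $H'(\delta)=2\Phi(\delta)-1$ we obtain
\[
\dot H=\frac1{\sqrt{2\pi}}\int_0^1e^{-su^2/2}du,\quad
\dot a=\frac1{4\sqrt\pi}\int_0^1e^{-su^2/4}du .
\]
Both are positive, strictly decreasing and log-convex in $s$. By Lemma~\ref{lem:g}(1), $\dot G_0/\dot g=\dot H/\dot g$ is strictly log-convex, hence strictly convex.

Since $\dot A=-\dot g$,
\begin{equation}\label{eq:M1}
\frac{\dot G_1}{\dot g}=-a+\dot a\,\frac A{\dot g}.
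\end{equation}
The term $-a$ is strictly decreasing and strictly convex in $s$. By Lemma~\ref{lem:g}(2), the other term is a product of positive, nonincreasing, log-convex functions. It is thus nonincreasing and convex.
\end{proof}
At $s=0$, \eqref{eq:M1} and $A/\dot g>4$ give $\dot G_1(0)>0$. We use this below.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
\emph{Reduction to the plane.} Let
\[
\Gamma_p:=\{(\ell(p)g(\delta),F_p(\delta)):|\delta|\le V\},
\]
and let $\mathcal C$ be the convex hull of the compact set $\sum_{p\in R_1}\Gamma_p$. By Assumption~\ref{as:blind}, the D1 excess and the damage of an additive attack on $R_1$ form the pair
\[
\Ex\sum_{p\in R_1}\big(\ell(p)g(\delta(p)),\,F_p(\delta(p))\big)\in\mathcal C .
\]
Every point of $\mathcal C$ is realized by drawing the bias vector at the start.

On $R_2$ the damage is at most $|R_2|\gamma$. The D1 excess there is at least $-\beta_1L_2$, because honest operation causes $\beta_1L_2$ expected alarms. The shift of Lemma~\ref{lem:second} attains both bounds. Hence $D^\star(\epsilon)=P(\epsilon+\beta_1L_2)+|R_2|\gamma$, where
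\[
P(x):=\max\{y:(z,y)\in\mathcal C,\ z\le x\}.
\]

\emph{Duality.} The expression in braces in \eqref{eq:dual} equals $\lambda x+\max_{\mathcal C}(y-\lambda z)$, which is at least $P(x)$ for every $\lambda\ge0$. The function $P$ is finite, concave and nondecreasing on $[0,\infty)$, so it has a supergradient $\lambda\ge0$ at $x>0$. For this $\lambda$ and all $(z,y)\in\mathcal C$,
\[
y\le P(z)\le P(x)+\lambda(z-x).
\]
Thus the minimum in \eqref{eq:dual} exists, and $\Psi^\star=P$.

\emph{The attack.} For any minimizing $\lambda$, an optimal point of $\mathcal C$ maximizes $y-\lambda z$. The maximizers form a segment, possibly a single point. Its ends are extreme points of $\mathcal C$, so they come from two fixed bias vectors, and a coin mixes them. Each coordinate of either vector maximizes $F_p-\lambda\ell(p)g$.

If $w_0(p)+w_1(p)=1$, this function is even, and its derivative in $s$ has the sign of $\dot F_p/\dot g-\lambda\ell(p)$. By Lemma~\ref{lem:convex} the sign pattern is $+,-,+$, with some parts possibly absent. A maximizer on $[0,V]$ is therefore \eqref{eq:small} or $V$.
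\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For the two-measurement profile, $F=(1-q)G_0+qG_1$. Since $a(0)=1/\sqrt\pi$,
\begin{equation}\label{eq:FF}
\tilde F_q=F+q\,g/\sqrt\pi .
\end{equation}

\emph{Part 1.} By \eqref{eq:FF} and Lemma~\ref{lem:convex}, Lemma~\ref{lem:end} applies to $\tilde F_q/q$. Its endpoint values are $\rho_V(q)$ and
\[
\frac1{g_2}\Big(\frac{1-q}{q\sqrt{2\pi}}+\frac{1-\beta_1}{4\sqrt\pi}\Big)=\rho_0(q).
\]
Since $\dot G_1/\dot g$ is strictly decreasing, $G_1(V)/\bar g<\dot G_1(0)/g_2$. By \eqref{eq:FF} at $q=1$, this is $\alpha_1>0$. The criterion follows from
\[
\rho_V(q)-\rho_0(q)=\frac{1-q}{q}\,\alpha_0-\alpha_1 .
\]

\emph{Part 2.} By \eqref{eq:FF}, the supremum of damage per unit cost on a record of level $q$ is $\rho(q)-1/\sqrt\pi$. This is positive because $\dot F(0)>0$, and it is nonincreasing in $q$ by part 1. Summing over records gives the upper bound. Biasing only one record of level $q_{\min}$ gives the lower bound.

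\emph{Part 3.} Let $\psi:=F\circ g^{-1}$ on $[0,\bar g]$. The set $\mathcal C$ is the convex hull of the graph of $\psi$, scaled by $nq$ horizontally and by $n$ vertically. So it suffices to show that $\hat\psi$ is the least concave majorant of $\psi$.

We have $\psi'(g(\delta))=(\dot F/\dot g)(\delta)$. By Lemma~\ref{lem:convex}, there is $y_c\in[0,\bar g]$ such that $\psi$ is strictly concave on $[0,y_c]$ and strictly convex on $[y_c,\bar g]$. On the second interval the slope of the chord from $y$ to $\bar g$ increases with $y$. Hence $y_*:=g(\delta_*)\le y_c$.

The line through $(\bar g,F(V))$ with the least chord slope lies above $\psi$ and touches it at $y_*$. If $0<y_*<\bar g$, it is tangent there. So $\hat\psi$ is concave and majorizes $\psi$. It is the least such function, because its graph consists of points and a chord of the graph of $\psi$.

Finally, $y_*=0$ exactly when the chord from the origin lies above $\psi$, that is, when $\rho(q)=\rho_V(q)$. Then $\hat\psi$ is linear with positive slope $q(\rho_V(q)-1/\sqrt\pi)$.
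\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
\emph{Part 1.} By Lemma~\ref{lem:g}(1), $e^{-s/2}/\dot g$ is convex in $s$. With Lemma~\ref{lem:convex}, so is $\dot U_p/\dot g$. Lemma~\ref{lem:end} gives $U_p\le\bar\rho\,\ell(p)g$ on $[-V,V]$, and $\bar\rho>0$ because $\dot U_p(0)>0$.

By Lemma~\ref{lem:g}(3), $|\delta|e^{-\delta^2/2}\le\sqrt{g(\delta)/g_2}$. Hence \eqref{eq:Gk} yields
\begin{equation}\label{eq:Fp}
F_p(\delta)\le|b(p)|\sqrt{g(\delta)/g_2}+\bar\rho\,\ell(p)g(\delta).
\end{equation}
Take expectations, and put $y_p:=\Ex\,g(\delta(p))$, so that $\sum_p\ell(p)y_p\le x$. By Jensen's inequality and Cauchy--Schwarz, the first terms sum to at most $\sum_p|b(p)|\sqrt{y_p/g_2}\le\sqrt{\Lambda x}$.

\emph{Part 2.} If $\Lambda=0$, use zero biases. Otherwise let
\[
y_p:=\frac{x\,b(p)^2}{g_2\,\ell(p)^2\Lambda},\qquad \delta(p):=\sign(b(p))\,g^{-1}(y_p).
\]
Then $\sum_p\ell(p)y_p=x$, so $y_p\le g(1)$ and $|\delta(p)|\le1$.

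For $|\delta|\le1$ we have $\delta^2\le Cg(\delta)$ and $|g(\delta)-g_2\delta^2|\le C\delta^4$. Therefore $|\delta|e^{-\delta^2/2}\ge\sqrt{g(\delta)/g_2}-Cg(\delta)$. Using $G_0\ge0$, \eqref{eq:Gk} and $|b(p)|\le\omega$,
\[
F_p(\delta(p))\ge|b(p)|\sqrt{y_p/g_2}-Cy_p .
\]
The sum over $p$ is at least $\sqrt{\Lambda x}-Cx/\ell_{\min}$.

\emph{Part 3.} Fix $k\ge1$ and the honest entries. The error is constant once the adversary's entry is large enough, and likewise once it is negative enough. By Lemma~\ref{lem:env} and dominated convergence, $h_k$ has limits at $\pm\infty$. Hence $G_k'(\delta)=\Ex[Zh_k(\delta+Z)]\to0$ as $|\delta|\to\infty$.

As $\delta\to\pm\infty$ we also have $G_0'\to\pm1$, $g\to1-\beta_1$ and $F_p\,g'\to0$. Therefore
\[
(F_p/g)'(\delta)\to\pm\,w_0(p)/(1-\beta_1).
\]
So $F_p/g$ eventually increases to infinity in both directions. Since $b(p)=0$, \eqref{eq:Fp} shows that it is bounded above on bounded sets. For large $V$ its supremum over $0<|\delta|\le V$ is thus attained at $V$ or $-V$. Summing over records gives the bound. For equality, tell the maximizing full lie on the maximizing record with probability $x/(\ell(p)\bar g)$.
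\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D2}]
The sum of $n$ copies of $\Gamma_p$ has the same convex hull as $n\Gamma_p$. So the two bias vectors of Proposition~\ref{prop:exact} can be taken constant on each class. Condition on the coin, and let $\delta_c$ be the bias on class $c$. We show that the D2 excess is at most the D1 excess $\sum_cL_c\,g(\delta_c)$. Averaging over the coin then gives (ii).

A residual magnitude with bias $\delta$ has the law of $\sqrt2\,|u+Z|$, where $u:=\delta/\sqrt2$. The likelihood ratio of $|u+Z|$ to $|Z|$ at $z$ is $e^{-u^2/2}\cosh(uz)$, and its second moment under the law of $|Z|$ is $\cosh(u^2)$. By Jensen's inequality, the Kullback--Leibler divergence is at most $\log\cosh(u^2)\le\delta^4/8$.

Given the schedule, neighbor $j$ observes independent magnitudes, $N_{jc}$ of them from class $c$. By Pinsker's inequality, their joint law is within
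\[
\sum_c\min\big\{1,\ \delta_c^2\sqrt{N_{jc}}/4\big\}
\]
of the honest law in total variation. This bounds the change in the probability of $j$'s alarm.

Now sum over $j$ and average over the schedule. Since $\sum_j\Ex N_{jc}=L_c$, concavity and then \eqref{eq:invg} bound the contribution of class $c$ by
\[
\min\Big\{d,\frac{\delta_c^2\sqrt{dL_c}}4\Big\}\le g(\delta_c)\Big(\frac d{1-\beta_1}+\frac{\sqrt{dL_c}}{4g_2}\Big).
\]
The left side is zero if $L_c=0$. Otherwise \eqref{eq:long} bounds the right side by $L_c\,g(\delta_c)$.

For the last claim, Corollary~\ref{cor:two}(3) lets us take the two common biases to be $0$ and $V$. Their D2 excesses are $0$ and at most $d\le|R_1|\,q\bar g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arb}]
\emph{Decoupling the reading.} For $p\in R_1$, write the record as $X(m)\in[0,V]$, where the function $X$ is determined by $\xi_p$. Let $\Theta$ be uniform on $[0,V]$ and independent of everything else. Put $\Delta_p:=X(\Theta)-\Theta$.

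Given its noise $\varepsilon$, the reading $m$ is uniform on $[\varepsilon,V+\varepsilon]$. So the laws of $(m,\varepsilon)$ and $(\Theta,\varepsilon)$ differ by at most $\Ex|\varepsilon|/V\le1/V$ in total variation. For the same reason, an honest reading is clipped with probability at most $1/V$.

Against an unclipped entry with noise $\varepsilon'$, the residual is $X(m)-m+\varepsilon-\varepsilon'$. Each alarm probability is therefore within $2/V$ of $\beta_1+\Ex\,g(\Delta_p)$. Honest operation is the case $\Delta_p=0$, and the honest alarm probability on $R_2$ is also within $2/V$ of $\beta_1$. With $\zeta:=4(L_1+L_2)/V$, the D1 excess is at least
\begin{equation}\label{eq:cost}
\sum_{p\in R_1}\ell(p)\,\Ex\,g(\Delta_p)-\beta_1L_2-\zeta .
\end{equation}
If the attack copies on $R_2$, the excess is at most \eqref{eq:cost} plus $2\zeta$.

If $p$ has no honest entry, its error differs by at most $|\varepsilon|$ from $|X(m)-\clip(m)|$, which lies in $[0,V]$. Its mean is thus within $2$ of $\Ex|\Delta_p|$. All other errors, and all honest errors, have mean in $[0,\omega]$ by Lemma~\ref{lem:env}. Hence
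\begin{equation}\label{eq:gain}
\Big|D_R-\sum_{p\in R_1}w_0(p)\,\Ex|\Delta_p|\Big|\le C|R| .
\end{equation}
Also, scaling a maximizer for $J(x+z)$ by $x/(x+z)$ shows that, for $x\ge0$ and $z>0$,
\begin{equation}\label{eq:lip}
0\le J(x+z)-J(x)\le\frac{Vz}{(1-\beta_1)\,\ell_{\min}} .
\end{equation}

\emph{Upper bound.} Let $\chi:=g(\Delta_p)/(1-\beta_1)\in[0,1]$ and $\pi_p:=\Ex\chi$. We have $|\Delta_p|\le B:=\max\{\Theta,V-\Theta\}$. By Lemma~\ref{lem:g}(3),
\[
(1-\chi)|\Delta_p|=|\Delta_p|\,A(\Delta_p)/A(0)\le C .
\]
The variable $B$ is uniform on $[V/2,V]$. Given $\pi_p$, the mean $\Ex[\chi B]$ is largest when $\chi$ is the indicator of $\{B\ge V(1-\pi_p/2)\}$. So
\[
\Ex|\Delta_p|\le V\big(\pi_p-\pi_p^2/4\big)+C .
\]
Put $x:=\epsilon+\beta_1L_2$. By \eqref{eq:cost}, condition (i) makes $(\pi_p)$ feasible for $J(x+\zeta)$. Now apply \eqref{eq:gain} and \eqref{eq:lip}.

\emph{Lower bound.} If $x<\zeta$, honest operation suffices, by \eqref{eq:lip} and $J(0)=0$. Otherwise take $(\pi_p)$ optimal for $J(x-\zeta)$. Copy on $R_2$. On $p\in R_1$, record the end of $[0,V]$ farther from $m$ when $\max\{m,V-m\}\ge V(1-\pi_p/2)$, and record honestly otherwise. Then
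\[
\Ex\,g(\Delta_p)\le(1-\beta_1)\pi_p,\quad \Ex|\Delta_p|=V\big(\pi_p-\pi_p^2/4\big).
\]
So (i) holds, and \eqref{eq:gain} and \eqref{eq:lip} complete the proof of \eqref{eq:arb}.

\emph{Zero budget.} Let $V\ge2\tau$, and consider the record obtained by projecting $m$ onto $[\tau,V-\tau]$. Any entry in $[0,V]$ within $\tau$ of $\clip(m)$ is also within $\tau$ of this record, so no alarm is added. An alarm is removed when $m\le0$ and the checker's reading lies in $(\tau,2\tau]$. That event has probability at least $c_0/V$, where
\[
c_0:=\int_0^\tau\Phi(-v)\big(\Phi(2\tau-v)-\Phi(\tau-v)\big)\,dv>0 .
\]
Let the adversary record $0$ with probability $c_0/V$, by an independent coin, and use the projected record otherwise. Its D1 excess is at most zero.

The records $0$ contribute at least $(c_0/V)(w_0(p)V/2-\omega)$ to the excess error of $p$. The projection changes the record with probability at most $(2\tau+1)/V$. The honest error has second moment at most $\omega^2$, so by Cauchy--Schwarz the projection lowers the expected error by at most $\omega\sqrt{(2\tau+1)/V}$. Summing over $p$ and letting $V\to\infty$ gives \eqref{eq:zero}.
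\end{proof}

\end{document}
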